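# Fisher-Consistency of Regression Based on the Biweight S-Estimator of Scatter, without Unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Croux, Van Aelst and Dehon (2003) proved that regression based on S-estimators of multivariate location and scatter is Fisher-consistent if the errors are independent of the carriers and have a positive, symmetric and unimodal density. We consider Tukey's biweight, with at least one carrier and any breakdown point up to and including 50%. For independent errors we prove that symmetry alone is sufficient: no density, unimodality, moment or uniqueness assumption is needed. Symmetry is also necessary. For every asymmetric error distribution satisfying a mild bound on its atoms, some carrier density produces a wrong slope. Under symmetry and conditions that exclude an exact fit, we also obtain root-$n$ consistency and a locally linear bias bound.

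*Keywords:* Biweight, Fisher-Consistency, Multimodal Errors, Robust Regression, S-Estimators.

## 1 Introduction

Suppose that

$$y_i=\alpha+\beta^\top u_i+\varepsilon_i,\qquad i=1,\dots,n,$$

with i.i.d. $p$-dimensional carriers $u_i$ and i.i.d. errors $\varepsilon_i$ independent of them. The least squares estimator is a function of the mean and covariance matrix of the vectors $(u_i^\top,y_i)^\top$. Maronna and Morgenthaler (1986) replaced these by M-estimators. Croux, Van Aelst and Dehon (2003) used the S-estimators of Davies (1987) and Lopuhaä (1989), which gives a high breakdown point together with a bounded influence function.

The main theorem of Croux et al. (2003) states that this method is Fisher-consistent for essentially arbitrary carriers, provided that the errors have a strictly positive, symmetric and unimodal density. The same hypothesis underlies the extension to cellwise contamination by Leung et al. (2016). Unimodality is also assumed in the uniqueness theory of Tatsuoka and Tyler (2000), and in the Fisher-consistency theorem of Fasano et al. (2012) for residual-based S- and MM-estimators.

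There is a good reason for this assumption. Freedman and Diaconis (1982) showed that M-estimators with a nonconvex loss can be inconsistent at symmetric multimodal distributions. For location M-estimators with suitable score functions and an auxiliary scale, a sufficiently large tuning constant repairs this (see also Mizera 1994). An S-estimator has no such constant to spare, since its breakdown point fixes the tuning.

Nordhausen and Tyler (2015) observe that under symmetric errors any affine equivariant scatter functional gives the right slope. This applies to an S-functional only if it is uniquely defined. Otherwise equivariance merely shows that wrong solutions occur in mirror pairs. They also show by simulation that several scatter matrices give biased slopes when both carriers and errors are skewed.

In this paper we determine which error distributions give Fisher-consistency for Tukey's biweight, the loss used in the computations of Croux et al. (2003) and Leung et al. (2016). For every $p\ge1$ and every breakdown point up to 50%, all solutions of the S-problem give the true coefficients as soon as the independent errors are symmetric. The ordinary biweight regression S-estimator with 50% breakdown point does not have this property. Conversely, apart from exact fit situations, only symmetric errors give the right slope for all carriers.

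The theorem of Croux et al. allows a general loss function, whereas ours is specific to the biweight. Some restriction on the loss is unavoidable once unimodality is dropped.

Section 2 defines the functional and states the main theorem, and Section 3 gives the converse. Section 4 treats the influence function and asymptotic variance. Section 5 contains examples that delimit the results, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Functional

Let $K$ be a distribution of $z=(u^\top,y)^\top\in\mathbb R^{p+1}$. For a vector $M$ and a positive definite matrix $S$, put $d^2(z)=(z-M)^\top S^{-1}(z-M)$. We call $(M,S)$ *feasible* if

$$\int\rho(d(z))\,dK(z)\le b,\tag{2.1}$$

and a *solution* at $K$ if it minimizes $\det S$ among feasible pairs. There may be several solutions. Our assumption on the estimator is

**(B)** $\rho(d)=1-(1-d^2)_+^3$, $\;0<b\le1/2$, and $p\ge1$.

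Here $b$ is the breakdown point. The usual tuning constant of the biweight only rescales $S$ and does not affect the regression coefficients.

Partition $M$ and $S$ in the same way as $z$, and define

$$T=\begin{pmatrix}M_y-S_{yu}S_{uu}^{-1}M_u\\ S_{uu}^{-1}S_{uy}\end{pmatrix},\qquad \sigma^2=S_{yy}-S_{yu}S_{uu}^{-1}S_{uy}.$$

The two blocks of $T$ are the intercept and the slope. We write $T(K)$ for the value of $T$ at an arbitrary solution. With $x=(1,u^\top)^\top$ and $\tilde u=S_{uu}^{-1/2}(u-M_u)$,

$$d^2(z)=|\tilde u|^2+\frac{(y-x^\top T)^2}{\sigma^2},\qquad \det S=\sigma^2\det S_{uu}.\tag{2.2}$$

We may therefore use $(T,\sigma,M_u,S_{uu})$ as parameters in place of $(M,S)$.

Let $\theta=(\alpha,\beta^\top)^\top$. The model distribution $H$ is the law of $z$ when $y=x^\top\theta+\varepsilon$, with $u\sim G$ and $\varepsilon\sim F$ independent. Two conditions rule out an exact fit:

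**(G)** Every hyperplane of $\mathbb R^p$ has $G$-mass less than $1-b$.

**(A)** Every atom of $F$ has mass less than $1-b$.

Condition (G) is that of Croux et al. (2003), and (A) holds for every continuous $F$. Together they guarantee that solutions exist (Lemma 1). The only other condition on the errors is

**(S)** $F$ is symmetric about zero.

**Theorem 1.** *Under (B) and (S), every solution at the model distribution $H$ has $T=\theta$. In particular, if (G) and (A) also hold, then $T(H)$ exists, is unique, and equals $\theta$.*

The errors may thus be multimodal, discrete or arbitrarily heavy-tailed.

As in Croux et al. (2003), the proof compares a solution with the pair of equal determinant obtained by replacing $T$ with $\theta$. Under unimodality, this replacement does not increase the conditional loss at any value of $u$. Under (S) alone the conditional loss can increase. We show that the first order conditions for the scatter matrix force the decrease at central carrier values to outweigh the increase at outlying ones.

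## 3 Necessity of symmetry

For asymmetric errors the intercept has no canonical meaning. The slope of a residual-based biweight S-estimator nevertheless remains Fisher-consistent for skewed errors with a unimodal density having a unique mode (Fasano et al. 2012). For the present functional this fails at every asymmetric error distribution satisfying (A).

**Theorem 2.** *Assume (B) and (A), and suppose that $F$ is not symmetric about any point. Then there is a carrier distribution $G$ with a strictly positive density such that every solution at $H$ has slope different from $\beta$.*

A center of symmetry can be absorbed in $\alpha$, so the two theorems give a characterization.

**Corollary.** *Assume (B) and (A). The slope is Fisher-consistent for every $G$ satisfying (G) if and only if $F$ is symmetric about some point.*

## 4 Influence function and asymptotic variance

For a solution at $H$, put $X(z)=(1-d^2(z))_+$ and

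$$C=E\big[(X^2-4X\varepsilon^2/\sigma^2)\,xx^\top\big],\qquad D=E\big[X^4\varepsilon^2xx^\top\big].$$

Up to constant factors these are the matrices of Croux et al. (2003). The scalar factor in $C$ changes sign, and without unimodality its conditional mean given $u$ can be negative. The argument behind Theorem 1 shows that $C$ is still positive definite.

Let $\hat\theta_n$ be any measurable choice of $T$ at the empirical distribution of a sample of size $n$ from $H$.

**Theorem 3.** *Assume (B), (G), (A) and (S). Then $C$ is positive definite at every solution, and the following hold.*

*(i) $\hat\theta_n\to\theta$ almost surely and $\hat\theta_n-\theta=O_p(n^{-1/2})$. Moreover, $T((1-\eta)H+\eta Q)-\theta=O(\eta)$ as $\eta\downarrow0$, uniformly over all distributions $Q$ and all choices of solution.*

*(ii) If in addition the solution $(M,S)$ at $H$ is unique, then*

$$\mathrm{IF}(z;T,H)=C^{-1}X^2(z)\,x\,(y-x^\top\theta),$$

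*which is bounded, and $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to $N(0,C^{-1}DC^{-1})$.*

The formulas in (ii) are those of Croux et al. (2003). What is new is their validity without an error density or unimodality.

## 5 Examples

Take $b=1/2$ and $\theta=0$. Let $Z_1$ be a fair random sign and $Z_2$ be uniform on $[-1,1]$, with $u,Z_1,Z_2$ independent. Let $\eta>0$ be small, and write

$$k(v)=(1-v^2)_+^3.$$

*The carriers are needed.* Let $\varepsilon=Z_1+\eta Z_2$. As $\eta\to0$,

$$E\,k\Big(\frac{\varepsilon-1}{2.1}\Big)\to\frac12+\frac12k\Big(\frac2{2.1}\Big)>\frac12,\qquad E\,k\Big(\frac{\varepsilon}{2.1}\Big)\to k\Big(\frac1{2.1}\Big)<0.47 .$$

Hence the biweight M-scale of $\varepsilon-1$ is smaller than that of $\varepsilon$, and Theorem 1 is false for $p=0$. It also follows that the regression S-estimator of Rousseeuw and Yohai (1984) is not Fisher-consistent for $\theta$ at these errors, whatever the carriers. The scatter-based estimator is Fisher-consistent here by Theorem 1.

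*The loss cannot be arbitrary.* Keep the same errors and let $u$ be uniform on $[-1,1]$. Take $\rho(d)=\min\{(d^2-1)_+,1\}$, which satisfies the conditions of Croux et al. (2003). The pair $M=(0,1)^\top$, $S=\mathrm{diag}(2,2\eta^2)$ is feasible and has determinant $4\eta^2$. A feasible pair with $T=0$ needs $P(d^2<2)\ge1/2$, so that $\sigma^2\ge(1-\eta)^2/2$ and $S_{uu}\ge1/8$. It cannot be a solution.

*Conditional symmetry cannot replace independence.* Use the biweight, let $u$ be uniform on $\{-1,0,1\}$, and let $\varepsilon=Z_1u+\eta Z_2$. The band $|y-u|\le\eta$ has mass $2/3$, so the minimal determinant is $O(\eta^2)$. A feasible pair with $T=0$ needs $\sigma\ge1-\eta$ and $S_{uu}\ge1/4$, and again cannot be a solution.

## 6 Conclusions

For the biweight with $p\ge1$ and $b\le1/2$, and for independent errors satisfying (A), symmetry is exactly the condition under which the slope is Fisher-consistent for all carriers satisfying (G). This covers both the 25% and the 50% breakdown estimator. Root-$n$ consistency holds whether or not the scatter functional is unique, while our statements on the influence function and asymptotic normality assume uniqueness. We have not determined which other loss functions share the property in Theorem 1.

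## Appendix

By regression equivariance we take $\theta=0$ throughout. For a pair $(M,S)$ put

$$A=(1-|\tilde u|^2)_+,\qquad e=y/\sigma,\qquad \delta=x^\top T/\sigma,\qquad r=e-\delta .$$

Then $X=(1-d^2)_+=(A-r^2)_+$, and feasibility means $E[X^3]\ge1-b$. Expressions containing a factor $A$ are read as zero when $A=0$.

A pair with $E[X^3]>1-b$ remains feasible when $S$ is shrunk slightly. Hence a solution has $E[X^3]=1-b$ and maximizes $E[X^3]$ among pairs with the same determinant. Differentiation gives the usual first order conditions (Lopuhaä 1989): with $\tilde z=(\tilde u^\top,r)^\top$,

$$E[X^3]=1-b,\qquad E[X^2\tilde z]=0,\qquad E[X^2\tilde z\tilde z^\top]=\lambda I_{p+1}.\tag{A.1}$$

We have $\lambda>0$, since otherwise $P(0<d<1)=0$ and $(M,S/2)$ would be feasible.

Put $W=E[X^2]$. Taking the trace in (A.1) gives $(p+1)\lambda=W-(1-b)$, and Jensen's inequality gives $W\le(1-b)^{2/3}$. Under (B) it follows that

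$$W\ge\tfrac12+2\lambda,\qquad \lambda/W\le\tfrac12(1-2^{-1/3})<0.104 .\tag{A.2}$$

The first lemma is essentially due to Lopuhaä (1989). We include a proof because we need it without uniqueness.

**Lemma 1.** *Assume (B), (G) and (A), and let $K_n\to H$ weakly. For large $n$, solutions at $K_n$ exist and lie in a fixed compact set of pairs $(M,S)$ with $S$ positive definite. Their limit points are solutions at $H$.*

**Proof of Lemma 1.** By (G), (A) and independence, every hyperplane of $\mathbb R^{p+1}$ has $H$-mass less than $1-b$. For large $c$, the pair $(0,cI)$ satisfies (2.1) strictly at $H$, so it is feasible at $K_n$ for large $n$.

Consider feasible pairs $(M_n,S_n)$ at $K_n$ with $\det S_n\le c^{p+1}$. Their ellipsoids $\{d\le1\}$ have $K_n$-mass at least $1-b$, and by tightness they meet a fixed ball. Suppose the smallest eigenvalue of $S_n$ tended to zero along a subsequence. Along a further subsequence, the ellipsoids would lie in slabs shrinking to a hyperplane. By tightness and the portmanteau theorem, this hyperplane would have $H$-mass at least $1-b$, which is impossible.

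The smallest eigenvalue is thus bounded below, and so $S_n$ and $M_n$ are bounded. This proves compactness and existence, also at $H$ itself by taking $K_n=H$.

Limit points of solutions are feasible at $H$. If $(M,S)$ is a solution at $H$ and $c'>1$, then $(M,c'S)$ satisfies (2.1) strictly, because $P(0<d<1)>0$. It is therefore feasible at $K_n$ for large $n$. Letting $c'\downarrow1$ shows that limit points have minimal determinant. □

The proof of Theorem 1 rests on three further lemmas. For $s\ge0$ define

$$\omega(s)=\tfrac95\big(1-\tfrac{12}7s\big)_+^2-\tfrac45,\qquad R(s)=\min\big\{1-(1-s)_+^3,\tfrac58\big\}.$$

The function $\omega$ is convex and nonincreasing, with its zero at $7/36$. The function $R$ is concave and nondecreasing, with $R(0)=0$. Since $\frac95(1-\frac53s)^2-\frac45=(1-s)(1-5s)$, we have

$$\omega(s)\le(1-s)_+(1-5s).\tag{A.3}$$

**Lemma 2.** *For all real $v$ and $t$,*

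$$k(v)-\tfrac12k(v+t)-\tfrac12k(v-t)\ \ge\ R(t^2)\,\omega(v^2),\tag{A.4}$$

$$\tfrac12\big(1-(v+t)^2\big)_+^2+\tfrac12\big(1-(v-t)^2\big)_+^2\ \le\ \tfrac{13}{18}+\tfrac5{18}\,\omega(v^2).\tag{A.5}$$

**Proof of Lemma 2.** We may take $v,t\ge0$. Put $s=v^2$ and $q=t^2$, and let $J(t)$ be the left side of (A.4). Define $t_1>0$ by $k(t_1)=3/8$, so that $0.5<t_1<0.53$. Then $R(t^2)$ equals $1-k(t)$ for $t\le t_1$ and $5/8$ for $t\ge t_1$.

*Case 1: $v+t\le1$.* We show that

$$J(t)\ge(1-k(t))\,\omega(s),\tag{A.6}$$

which gives (A.4) if $t\le t_1$ or $\omega(s)\ge0$. With $N=3-3q+q^2$, expansion gives $1-k(t)=qN$ and $J(t)=qN-3sq(6-5s-5q)$. Hence

$$J(t)-qN(1-s)(1-5s)=sq^2\{15-(3-q)(6-5s)\}.$$

For $s\ge1/5$ this is nonnegative, and (A.3) gives (A.6). For $s\le1/5$ we have $J(t)-qN\omega(s)=sqL(s)$, where

$$L(s)=N\big(\tfrac{216}{35}-\tfrac{1296}{245}s\big)-18+15s+15q$$

is affine in $s$. Now $L(1/5)\ge5N-15+15q=5q^2$. Also $35L(0)=216q^2-123q+18>0$, since $123^2<4\cdot216\cdot18$. This proves (A.6).

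*Case 2: $t\ge t_1$ and $\omega(s)\le0$.* For $0\le a\le1$ we have $(1-a)(1+a)^3\le1+2a$, so $k(a)\le(1-a)^2(1+2a)$. Adding this bound at $a$ and at $1-a$ gives $k(a)+k(1-a)\le1$. Since $|v+t|+|v-t|\ge2t>1$, we obtain $J(t)\ge k(v)-\frac12$.

It remains to check that $(1-s)_+^3\ge\frac98(1-\frac{12}7s)_+^2$ for $s\ge7/36$. At $s=7/36$ this reads $(29/36)^3\ge1/2$, which is true. The ratio $(1-\frac{12}7s)^2/(1-s)^3$ decreases on $[0,7/12]$, so the inequality persists for larger $s$.

*Case 3: $v+t>1$ and $\omega(s)>0$.* Here $v<0.45$, so $1-v>t_1>v$ and $J$ is nondecreasing on $[1-v,\infty)$. By (A.6), $J(t)\ge J(1-v)\ge\frac58\omega(s)$.

*Case 4: $v+t>1$ and $t<t_1$.* Here $v>0.47$, so $\bar\omega=-\omega(s)>0$. On the interval $[(1-v)_+,t_1]$ consider

$$t\mapsto J(t)+\bar\omega R(t^2)=k(v)-\tfrac12k(v-t)+\bar\omega(1-k(t)).$$

At the left endpoint this is nonnegative, by (A.6) if $v\le1$ and trivially if $v>1$. Put $\psi(a)=a(1-a^2)_+^2$, so that $k'=-6\psi$. It suffices to show that on this interval

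$$\psi(v-t)\le2\bar\omega\,\psi(t).\tag{A.7}$$

On $[0,\infty)$ the function $\psi$ increases up to $1/\sqrt5$, where its value is less than $0.29$, and is nonincreasing afterwards. Also $\psi(1/3)>1/4$, $\psi(0.53)>1/4$ and $\psi(1/4)=225/1024$.

- If $v\le1/2$, then $v-t\le0$ and (A.7) is clear.
- If $1/2\le v\le2/3$, then $t\ge1/3$, so $\psi(t)\ge1/4$. Moreover,
$$\psi(v-t)\le2v-1\le\tfrac12(1-v^2)(5v^2-1)\le\bar\omega/2 .$$
The middle inequality holds at $v=1/2$ and $v=2/3$, and its right side is concave in between.
- If $v\ge2/3$, then $\bar\omega\ge-\omega(4/9)\ge55/81>2/3$. For $t\ge1/4$ we have $\frac43\psi(t)\ge75/256>0.29$, which gives (A.7). For $t\le1/4$ we have $v-t\ge1-2t\ge1/2$, so
$$\tfrac43\psi(t)-\psi(v-t)\ge\tfrac43\psi(t)-\psi(1-2t)=\tfrac43t(1-t)^2(1-5t)^2\ge0 .$$

The four cases prove (A.4).

The right side of (A.5) equals $\frac12+\frac12(1-\frac{12}7s)_+^2$. If $v+t\ge1$, the left side is at most $1/2$. For $0\le t\le1-v$, the left side equals $(1-s-q)^2+4sq$. This is convex in $q$, and hence at most $\max\{(1-s)^2,\frac12\}$. Finally, $0\le1-s\le\frac12+\frac12(1-\frac{12}7s)_+$, and convexity of the square completes the proof. □

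The next lemma says that a symmetric variable which is sufficiently concentrated about some point is also concentrated about zero.

**Lemma 3.** *Let $e$ be a random variable symmetric about zero, let $\delta\in\mathbb R$ and $\kappa\ge3$, and put $r=e-\delta$ and $\kappa'=\kappa+\frac{13}{20}$. Then*

$$E\big[(1-r^2)^2(1-\kappa r^2)_+\big]>\tfrac12\quad\text{implies}\quad E\big[\omega(\kappa'e^2/3)\big]>0 .$$

**Proof of Lemma 3.** We may take $\delta\ge0$. Let $w=w(e)=(1-r^2)^2\,1\{\kappa r^2\le1\}$. Denote by $\overline w$, $\underline w$ and $\phi$ the maximum, minimum and average of $w(e)$ and $w(-e)$. Put $r_0=|e|-\delta$, $\gamma=5/6$, and

$$\nu=E[w],\qquad \mu=E[\underline w],\qquad V=E[we^2],\qquad Q=\gamma E[wr_0^2].$$

By symmetry, $w$ may be replaced by $\phi$ in $\nu$, $V$ and $Q$. The hypothesis says that $\kappa E[wr^2]<\nu-\frac12$.

Where $\phi>0$ we have $r_0^2\le1/3$, so $\overline w=(1-r_0^2)^2\le1-2\gamma r_0^2$. Therefore, everywhere,

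$$\overline w+2\gamma\phi r_0^2\le1,\qquad \phi^2\le\tfrac12\overline w(\phi+\underline w)\le\tfrac12(\phi+\underline w)-\gamma\phi r_0^2 .$$

Taking expectations and using $E[\overline w]=2\nu-\mu$ gives

$$\zeta:=1-2\nu+\mu-2Q\ge0,\qquad E[\phi^2]\le\tfrac12(3\nu-1+\zeta).\tag{A.8}$$

Since $\nu>1/2$, this shows that $0<\mu\le\nu$.

Let $L=\gamma E[\underline w|e|]+(\kappa+\gamma)E[(w-\underline w)|e|]$. As $E[\underline we]=0$, we have $E[w(\kappa e+\gamma|e|)]\le L$. The Cauchy–Schwarz inequality gives $L^2\le V\{\gamma^2\mu+(\kappa+\gamma)^2(\nu-\mu)\}$. Thus

$$\begin{aligned}\kappa E[wr^2]+Q&\ge(\kappa+\gamma)(V+\nu\delta^2)-2\delta L\ \ge\ (\kappa+\gamma)V-\frac{L^2}{(\kappa+\gamma)\nu}\\&\ge\Big(\kappa+\frac{\gamma\kappa}{\kappa+\gamma}\Big)\frac{\mu V}\nu\ \ge\ \kappa'\,\frac{\mu V}\nu ,\end{aligned}$$

where the last step uses $\gamma\kappa/(\kappa+\gamma)\ge15/23>13/20$. The left side is at most $\nu-\frac12+Q=\frac12(\mu-\zeta)$. Since $\mu\le\nu$, we conclude that $\kappa'V\le\frac12(\nu-\zeta)$.

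Now put $Y=1-\frac47\kappa'e^2$, so that $E[\phi Y]\ge\frac57\nu+\frac27\zeta$. With $c=20/21$, the inequality $Y_+^2\ge2c\phi Y-c^2\phi^2$ and (A.8) give

$$E[Y_+^2]\ge c\nu\Big(\frac{10}7-\frac{3c}2\Big)+c\zeta\Big(\frac47-\frac c2\Big)+\frac{c^2}2\ge\frac{200}{441}>\frac49 .$$

Since $\omega(\kappa'e^2/3)=\frac95Y_+^2-\frac45$, the lemma follows. □

Now assume (B) and (S), and fix a solution at $H$. For $a>0$ put

$$\Omega(a)=E[\omega(e^2/a)],\qquad a_*=\inf\{a>0:\Omega(a)>0\}.$$

The function $\Omega$ is continuous and nondecreasing. Moreover $a\Omega(a)$ is convex, because $\omega$ is convex.

For an affine function $h(u)=h_0+h_1^\top\tilde u$ with $(h_0,h_1)\neq0$, equation (A.1) gives

$$\Gamma:=E[X^2h^2]=Wh_0^2+\lambda|h_1|^2>0 .$$

On $\{A>0\}$ we have $|\tilde u|^2=1-A$. There the Cauchy–Schwarz inequality yields

$$h^2\le B(A),\qquad\text{where}\quad B(a)=\Gamma\Big(\frac1W+\frac{1-a}\lambda\Big).\tag{A.9}$$

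**Lemma 4.** *In this setting $a_*<1$. Furthermore, every measurable function $\Delta(u)$ with $h^2\le\Delta\le B(A)$ on $\{A>0\}$ satisfies*

$$E[\Delta A^2\Omega(A)]>0 .$$

**Proof of Lemma 4.** Put $m=E[1-A^2]$. By (A.1),

$$E[(1-A)A^2]\ge E[(1-A)X^2]=p\lambda\ge\lambda .\tag{A.10}$$

In particular $P(A<1)>0$. Since $1+a>2a^2$ on $[0,1)$, we get $m>2\lambda$. Hence $\kappa_0=2+m/(2\lambda)>3$.

For $3\le\kappa<\kappa_0$, equations (A.1) and (A.2) give

$$E[X^2(1-\kappa r^2)]=W-\kappa\lambda>\tfrac12-\tfrac m2=\tfrac12E[A^2].$$

Since $X\le A(1-r^2)_+$, some value of $u$ satisfies $E[(1-r^2)^2(1-\kappa r^2)_+\mid u]>\frac12$. The law of $e$ does not depend on $u$, so Lemma 3 shows that $\Omega(3/\kappa')>0$. Letting $\kappa\uparrow\kappa_0$, we obtain

$$a_*\le a_0:=\frac3{\kappa_0+13/20}<1,\qquad \frac{a_0}{1-a_0}=\frac{6\lambda}{m-0.7\lambda}.\tag{A.11}$$

Suppose now that $E[\Delta A^2\Omega(A)]\le0$. We claim that

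$$E[\Delta A(A-a_0)]\le E[\Delta A(A-a_*)]\le0 .\tag{A.12}$$

If $\Omega\ge0$ everywhere, then $\Delta=0$ almost surely on $\{A>a_*\}$, and the claim follows. Otherwise $a_*>0$, and the convex function $a\Omega(a)$ vanishes at $a_*$ and is negative somewhere to its left. It then lies above a line $c(a-a_*)$ with $c>0$, and the claim follows again.

By symmetry of $e$ and (A.5), applied with $v=e/\sqrt A$ and $t=\delta/\sqrt A$,

$$E[X^2\mid u]\le A^2\big\{\tfrac{13}{18}+\tfrac5{18}\Omega(A)\big\}.$$

Hence $\Gamma\le E[\Delta X^2]\le\frac{13}{18}E[\Delta A^2]$. We combine this with the identity

$$(1-a_0)A^2=A(A-a_0)+a_0A(1-A).$$

Using (A.12), then $\Delta\le B(A)$, (A.2) and (A.11), we find

$$\Gamma\le\frac{13}{18}\,\frac{a_0}{1-a_0}\,E[\Delta A(1-A)]\le\frac{13\,\Gamma}{3(m-0.7\lambda)}\,E\big[(1-A)A(1.104-A)\big].\tag{A.13}$$

For every real $a$,

$$3(1+a-0.7a^2)-13a(1.104-a)=10.9a^2-11.352a+3>0,$$

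because $11.352^2<129<4\cdot10.9\cdot3$. As $P(A<1)>0$, this and (A.10) give

$$13\,E\big[(1-A)A(1.104-A)\big]<3\,E\big[(1-A)(1+A-0.7A^2)\big]\le3(m-0.7\lambda).$$

So (A.13) yields $\Gamma<\Gamma$, a contradiction. □

**Proof of Theorem 1.** Existence under (G) and (A) is part of Lemma 1. Suppose that a solution has $T\ne0$, and take $h=\delta$ in (A.9).

By (2.2), replacing $T$ by $0$ leaves the determinant unchanged, so it cannot increase $E[X^3]$. By symmetry, independence and (A.4),

$$0\ge E\big[(A-e^2)_+^3-(A-(e-\delta)^2)_+^3\big]\ge E\big[A^3R(\delta^2/A)\,\Omega(A)\big].\tag{A.14}$$

If $a_*=0$, then $\Omega>0$ everywhere and (A.14) forces $\delta=0$ almost surely on $\{A>0\}$. This contradicts $\Gamma>0$.

So $0<a_*<1$. Put $s_*=B(a_*)/a_*$ and $c=R(s_*)/s_*>0$. The functions $B(a)/a$ and $R(s)/s$ are nonincreasing, which gives two bounds.

- On $\{A>a_*\}$ we have $\Omega(A)>0$ and $\delta^2/A\le s_*$. Thus $R(\delta^2/A)\ge c\,\delta^2/A$.
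- On $\{0<A\le a_*\}$ we have $\Omega(A)\le0$ and $B(A)/A\ge s_*$. Thus $R(\delta^2/A)\le R(B(A)/A)\le c\,B(A)/A$.

Let $\Delta=\delta^2$ on the first set and $\Delta=B(A)$ on the second. The right side of (A.14) is then at least $c\,E[\Delta A^2\Omega(A)]$, which is positive by Lemma 4. This contradiction shows that $T=0$. □

For Theorem 2 we show that a solution with zero slope must satisfy more equations than it has parameters. A randomly chosen $G$ then excludes it, as in the parametric transversality argument of differential topology (Guillemin and Pollack 1974).

**Proof of Theorem 2.** To a pair with zero slope and intercept $\mu$ we attach the window $I=(\mu-\sigma,\mu+\sigma)$. Call the window *symmetric* if the restriction of $F$ to it is invariant under reflection in $\mu$.

*Step 1: a family of carrier distributions.* The $F$-masses of symmetric windows are bounded away from 1. Otherwise there would be points $\mu_n$ for which the laws of $2\mu_n-\varepsilon$ converge to $F$ in total variation. By tightness these points are bounded, and any limit point would be a center of symmetry of $F$. So we can fix $\eta\in(0,b)$ such that every symmetric window has mass less than $(1-b)/(1-b+2\eta)$.

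Let $G_1,G_2,\dots$ be the uniform distributions on the balls of $\mathbb R^p$ with rational center and radius. Put

$$P_i=(1-b+\eta)G_i+(b-\eta)N(0,L^2I_p).$$

For $c\in[1,2]^{\mathbb N}$, let $G^c$ be the probability measure proportional to $\sum_ic_i2^{-i}P_i$. It has a strictly positive density, so solutions exist by Lemma 1.

The normalized mixtures of the $G_i$ that occur here are dominated by $2\sum_i2^{-i}G_i$, and so are uniformly tight. Hence one pair $(0,s_0I_{p+1})$ is feasible for all $c$ and $L$.

A solution with zero slope satisfies $1-b\le G^c(A>0)\,F(I)$. By (A), this bounds $\sigma$ from below. It follows that $\det S_{uu}$, and with it the volume of $\{A>0\}$, is bounded independently of $c$ and $L$. Fix $L$ so large that every set of at most this volume has $N(0,L^2I_p)$-mass at most $\eta$. Then $G^c(A>0)\le1-b+2\eta$. Consequently, the window of a solution with zero slope is never symmetric.

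*Step 2: the equations.* Pairs with zero slope are parametrized by $\xi=(\mu,\sigma,M_u,S_{uu})$, which ranges over an open subset of $\mathbb R^N$ with $N=2+p+p(p+1)/2$. Put

$$f_j(s)=E\big[(s-(\varepsilon-\mu)^2)_+^2\,(\varepsilon-\mu)^j\big],\qquad j=0,1,2,$$

so that $E[X^2r^j\mid u]=\sigma^{-4-j}f_j(\sigma^2A)$. Evaluate the $f_j$ at $s=\sigma^2A$. By (A.1), at a solution the following $N$ functions of $u$ have $G^c$-integral zero:

$$\begin{gathered}E[X^3\mid u]-(1-b),\qquad f_1,\qquad f_1\tilde u_1,\qquad f_0\tilde u_i\ \ (1\le i\le p),\\ f_0\tilde u_i\tilde u_j\ \ (i<j),\qquad f_0(\tilde u_i^2-\tilde u_1^2)\ \ (i>1).\end{gathered}\tag{A.15}$$

So does the additional function

$$(\sigma^2-s)f_0(s)-pf_2(s).\tag{A.16}$$

All these functions are bounded and continuous in $u$. They are locally Lipschitz in $\xi$, uniformly in $u$.

Let $U$ be the open set of $\xi$ for which $f_0$ and $f_1$ are linearly independent on $[0,\sigma^2]$. Every solution with zero slope lies in $U$. Indeed, $\int f_0\,dG^c>0=\int f_1\,dG^c$, so linear dependence would force $f_1\equiv0$ on $[0,\sigma^2]$. Differentiating twice would give $E[(\varepsilon-\mu)1\{(\varepsilon-\mu)^2<s\}]=0$ for $0<s\le\sigma^2$. The window would then be symmetric, contrary to Step 1.

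On $U$ the functions (A.15) are linearly independent. The first is the only one that is nonzero for $|\tilde u|>1$. The others are radial functions times homogeneous harmonic polynomials of degree 0, 1 or 2, and different degrees are orthogonal on every sphere. Within each degree, independence follows from that of $f_0$ and $f_1$.

Let $Z$ be the relatively closed subset of $U$ on which (A.16) lies in the span of (A.15). By the same decomposition, (A.16) is then a multiple of $f_1$ on $[0,\sigma^2]$. For fixed $\mu$ this occurs in $U$ for at most one $\sigma$. For if it occurred at $\sigma<\sigma'$, subtraction would make $f_0$ a multiple of $f_1$ on $[0,\sigma^2]$. By Fubini's theorem, $Z$ is Lebesgue null in $\mathbb R^N$.

*Step 3: a random choice of $c$.* Let the $c_i$ be independent and uniform on $[1,2]$. We treat $Z$ and $U\setminus Z$ separately. For $Z$, let $g_\xi$ be the vector of the $\ell=N$ functions (A.15). For $U\setminus Z$, append (A.16), so that $\ell=N+1$.

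Fix $\xi_0$ in the set under consideration. A bounded continuous function with zero integral for every $P_i$ has the same average over all rational balls. It is therefore constant, and hence zero. Since the components of $g_{\xi_0}$ are linearly independent, the vectors $\int g_{\xi_0}\,dP_i$ span $\mathbb R^\ell$.

Choose $\ell$ indices that give a basis, and condition on all the other $c_i$. For $\xi$ in a small closed ball around $\xi_0$, the equations

$$\sum_ic_i2^{-i}\int g_\xi\,dP_i=0$$

express the $\ell$ chosen coefficients as a Lipschitz function of $\xi$. A Lipschitz image in $\mathbb R^N$ of a subset of $Z$ is null. A Lipschitz image in $\mathbb R^{N+1}$ of any subset of $\mathbb R^N$ is also null. In either case, with probability one the equations have no root in the intersection of the ball with the set under consideration.

Countably many such balls cover $Z$ and $U\setminus Z$. Hence, for almost every $c$, no solution has zero slope. □

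**Proof of Theorem 3.** By Theorem 1, $\delta=0$ at every solution. For $v\in\mathbb R^{p+1}\setminus\{0\}$ put $h=v^\top x$. Then (A.3) and Lemma 4, with $\Delta=h^2$, give

$$v^\top Cv=E\big[h^2(A-e^2)_+(A-5e^2)\big]\ge E[h^2A^2\Omega(A)]>0 .$$

The set of solutions at $H$ is compact by Lemma 1, so $C^{-1}$ is bounded on it.

Now write $\xi=(\sigma,M_u,S_{uu})$ and $g_{T,\xi}(z)=X^2x(y-x^\top T)$. The derivative of $g_{T,\xi}$ with respect to $T$ is $-c_{T,\xi}$, where $c_{T,\xi}=(X^2-4Xr^2)xx^\top$. Both functions are jointly continuous. For parameters in a compact set, they vanish outside a fixed compact set of $z$.

Let $K_n\to H$ weakly, with solutions $(T_n,\xi_n)$. By Lemma 1 and Theorem 1, $T_n\to0$ and $(T_n,\xi_n)$ approaches the set of solutions at $H$. By (A.1), $\int g_{T_n,\xi_n}\,dK_n=0$. By symmetry, $\int g_{0,\xi}\,dH=0$ for every $\xi$. Therefore

$$C_nT_n=\int g_{0,\xi_n}\,d(K_n-H),\qquad C_n=\int_0^1\!\!\int c_{sT_n,\xi_n}\,dK_n\,ds .\tag{A.17}$$

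The sequence $C_n$ is bounded, and each of its limit points is the matrix $C$ of a solution at $H$. Thus $C_n^{-1}$ exists and is bounded for large $n$.

For $K_n=(1-\eta_n)H+\eta_nQ_n$, with $\eta_n\to0$ and arbitrary $Q_n$, equation (A.17) gives

$$C_nT_n=\eta_n\int g_{0,\xi_n}\,dQ_n=O(\eta_n).$$

This proves the uniform bias bound.

Empirical distributions converge weakly to $H$ almost surely, which gives strong consistency. For $\xi$ in a compact set, the functions $g_{0,\xi}$ are Lipschitz in $\xi$ uniformly in $z$. They therefore form a Donsker class (van der Vaart 1998, Example 19.7), and (A.17) gives $T_n=O_p(n^{-1/2})$. This proves (i).

If the solution $(0,\xi_0)$ at $H$ is unique, then $\xi_n\to\xi_0$ and $C_n\to C$. Taking $Q_n$ to be the point mass at $z$ gives the influence function. For empirical distributions, asymptotic equicontinuity of the Donsker class turns (A.17) into

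$$\sqrt n\,T_n=C^{-1}n^{-1/2}\sum_{i=1}^ng_{0,\xi_0}(z_i)+o_p(1).$$

The central limit theorem completes the proof. □
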